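\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\qed}
\newcommand{\DF}{\mathcal{DF}_{\delta}}
\newcommand{\DFb}{\mathcal{DF}^{\mathrm{bd}}_{\delta}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Stability of Adversarial Routing with Feedback\\ and Unbounded Stalls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chlebus, Cholvi and Kowalski showed that universal stability with two packet priorities implies universal stability when links stall and delayed feedback slows the adversary down.
Their proof assumes a bound on stalling.
We remove this assumption for all \emph{comparison policies}, which rank packets by hop counts, link labels and the relative order of time stamps.
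For each such policy and each bound~$d$ on path length, we define a spectral radius~$\rho_d$ that determines the critical injection rate.
At a rate $r<1$, the policy is stable on every network under arbitrary stalls if $r\rho_d<1$, and it is unstable on some network under bounded stalls if $r\rho_d>1$.
Hence a comparison policy is universally stable under arbitrary stalls if and only if it is universally stable with two priorities.
For general greedy policies that inspect only their own queue, we prove this equivalence for bounded stalls and show that it fails for unbounded ones.
\end{abstract}

\section{Introduction}

We study how long outages of links affect the stability of packet routing.
In adversarial queuing~\cite{AAF,BKR}, an adversary injects packets with prescribed paths without overloading any link.
A scheduling policy is stable when the number of queued packets stays bounded.

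Chlebus, Cholvi and Kowalski~\cite{CCK} introduced the model~$\DF$, in which the adversary can also stall transmissions.
Each stall is reported within $\delta$ rounds and reduces the traffic that may be injected for the stalled link.
Their main result~\cite[Theorem~2]{CCK} transfers universal stability from the $2$-priority model to~$\DF$.

The proof of that theorem replaces each stall by a packet of high priority.
It uses a bound $\tau/(\tau+1)$ on the frequency of stalls, which corresponds to allowing at most $\tau$ consecutive stalls of a link.
No such bound is part of the definition of~$\DF$.
The simulation turns rate $r$ into rate $(r+\tau)/(\tau+1)$.
Without the bound this rate reaches~$1$, where universal stability promises nothing.
Packet delays are then unbounded as well, so stability cannot be proved by bounding delays.

Our goal is to determine which policies tolerate stalls of arbitrary duration, and at which rates.

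\paragraph{Our contributions.}

All policies in this paper are greedy and inspect only their own queue, and the adversary resolves any ties they leave.
The main results concern comparison policies.
These compare two packets using the lengths and link labels of their paths, their positions on these paths, and the relative order of the rounds in which they reached their links.
The class contains FIFO, LIFO, Longest-In-System (LIS), Shortest-In-System (SIS), Farthest-To-Go (FTG), Nearest-To-Go (NTG), Nearest-From-Source (NFS), Farthest-From-Source (FFS), and all their lexicographic combinations.

For a comparison policy and paths of at most $d$ links, we define a finite family of integer matrices, and we let $\rho_d$ be their largest spectral radius.
Let $r<1$.
If $r\rho_d<1$, then the policy is stable on every network, however long the stalls are (Theorem~\ref{thm:stable}).
If $r\rho_d>1$, then it is unstable on some network, already with bounded stalls (Theorem~\ref{thm:unstable}).

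It follows that, for comparison policies, the theorem of~\cite{CCK} holds with no bound on stalls and is an equivalence.
Both of its sides hold exactly when $\rho_d\le 1$ for all~$d$ (Theorem~\ref{thm:main}).
For example, SIS tolerates arbitrary stalls at every rate below~$1$, while the critical rate of LIS and FIFO is~$1/d$.

For general policies, we prove the converse of the theorem of~\cite{CCK} for bounded stalls (Theorem~\ref{thm:priority}).
We also give a policy that is universally stable with two priorities but unstable in $\DF$ at every positive rate (Theorem~\ref{thm:clock}).
So the bound on stalls cannot be removed without some restriction on the policy.

\paragraph{The related work.}

\`Alvarez et al.~\cite{ABD} introduced the priority model, together with models in which links fail for bounded periods.
They showed that FTG, NFS and SIS are universally stable in these models and that LIS is not.
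This work was extended to node failures in~\cite{ABS} and applied to radio networks in~\cite{CGJK}.

Links of varying speed or capacity were studied by Borodin et al.~\cite{BOR} and Koukopoulos et al.~\cite{KMS}.
For capacities between $1$ and~$C$, Cholvi~\cite{Cho} proved that all greedy policies are stable below the rate $1/(Cd)$.
Lotker et al.~\cite{LPR} had obtained the bound $1/(d+1)$ for static networks.
Our bound $1/d$ for all policies does not depend on how much slower one link is than another.
Andrews and Zhang~\cite{AZ} and Lim et al.~\cite{LJA} proved the stability of particular algorithms on adversarial wireless channels.
FTG and NFS are stable in the regular model even at rate~$1$, see Gamarnik~\cite{Gam}, so their tolerance of long stalls is to be expected.
Those proofs use the fact that the rank of a packet decreases along its path, which we do not assume.

The closest classification we know is due to Weinard~\cite{Wei}.
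He characterized the universally stable distance-based policies in the regular model, using cycles of paths that obstruct one another.
Our matrices can be seen as a quantitative counterpart of such cycles, which also accounts for time stamps and stalls.
Our instability proof uses the familiar device of letting an old backlog hold up new packets, as in~\cite{AAF,BGL}.

\section{The adversarial models}

A network is a directed graph with a set $E$ of $m$ links.
Links carry labels from a fixed finite set, so that a policy may treat different kinds of links differently.
One label suffices for all the policies named above.
Each packet is injected with a path that repeats no link.

A round begins with injections.
A link is \emph{busy} in the round if its queue is then nonempty.
Each busy link selects a packet, and the adversary either \emph{stalls} the link or lets it transmit that packet.
A transmitted packet is in its next queue in the following round, unless it has completed its path.
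We write $t_1(p)$ for the round in which a packet $p$ is injected, and $t_{j+1}(p)$ for the round after it crosses its $j$th link.
A packet waiting for its $j$th link is at \emph{position}~$j$, and its \emph{stamps} are $t_1(p)<\dots<t_j(p)$.

A \emph{policy} names a nonempty set of eligible packets in each nonempty queue.
It may use the round number and the paths and stamps of the packets in this queue.
The adversary decides which eligible packet is selected.

\subsection{Admissibility}

For an interval $T$ of rounds, let $I_e(T)$ be the number of packets injected in $T$ whose paths contain~$e$.
Let $w_e(T)$ be the number of rounds of $T$ in which $e$ is stalled.
Each stall is notified after at most $\delta$ rounds.
The notification marks as \emph{reactive} for $e$ the first round, from its arrival on, that is not yet so marked.
Let $s_e(T)$ count these rounds in~$T$.
The model $\DF$ of~\cite[Section~3]{CCK}, with rate $r$ and burstiness~$b$, is defined by the condition
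\begin{equation}\label{eq:df}
I_e(T)\le r\,(|T|-s_e(T))+b \qquad\text{for all $e$ and $T$.}
\end{equation}
Throughout, $0<r<1$.
We call an execution \emph{$(r,\beta)$-admissible} if
\begin{equation}\label{eq:adm}
I_e(T)\le r\,(|T|-w_e(T))+\beta \qquad\text{for all $e$ and $T$.}
\end{equation}
The following is a two-sided form of~\cite[Lemma~2]{CCK}.

\begin{lemma}\label{lem:delay}
Whatever the delays of the notifications, \eqref{eq:df} implies \eqref{eq:adm} with $\beta=b+\delta$, and \eqref{eq:adm} implies \eqref{eq:df} with $b=\lceil\beta\rceil+\delta$.
\end{lemma}

\begin{proof}
Let $e$ be stalled in rounds $z_1<z_2<\cdots$.
The $k$th earliest notification arrives in a round $n_k\in[z_k,z_k+\delta]$.
The $k$th reactive round is $u_k=\max(n_k,u_{k-1}+1)$, where $u_0=0$.
By induction, $u_k\in[z_k,z_k+\delta]$.
Hence $|s_e(T)-w_e(T)|\le\delta$.
\end{proof}

We therefore work with~\eqref{eq:adm} only.
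An execution has \emph{bounded stalls} if, for some~$\tau$, no link is stalled in more than $\tau$ consecutive rounds.
We denote by $\DFb$ the restriction of $\DF$ to such executions.
They satisfy $w_e(T)\le\frac{\tau}{\tau+1}|T|+1$, and so
\begin{equation}\label{eq:bounded}
I_e(T)+w_e(T)\le r'|T|+\beta+1, \qquad\text{where } r'=\frac{r+\tau}{\tau+1}<1 .
\end{equation}

An execution is \emph{stable} if the number of queued packets is bounded over time.
A policy is \emph{universally stable} in a model if all its executions are stable, for all networks, all rates below~$1$ and all values of burstiness.

\subsection{Comparison with the priority model}

In the \emph{$c$-priority model}~\cite{ABD} there are no stalls, and $I_e(T)\le r|T|+b$.
The adversary gives each packet one of $c$ fixed priorities.
The policy is applied to the packets of the highest priority present in a queue.

\begin{theorem}\label{thm:priority}
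For every policy, the following are equivalent:
\emph{(i)} universal stability in the $2$-priority model;
\emph{(ii)} universal stability in $\DFb$;
\emph{(iii)} universal stability in the $c$-priority model for every~$c$.
\end{theorem}

\begin{proof}
The implication from (i) to (ii) is the argument of~\cite{CCK}.
Give all packets low priority, and replace each stall of $e$ by the injection of a high-priority packet with the one-link path~$e$.
The original packets move as before, and \eqref{eq:bounded} shows that the rate is~$r'$.

Assume (ii), and consider a $c$-priority execution.
We bound the number of queued packets of each priority, from the highest down.
Fix a priority, and suppose that at most $Q$ packets of higher priorities are queued in any round.
Let $I'_e$ count the injections of the fixed priority, and let $I''_e$ count those of higher priorities.
Keep only the packets of the fixed priority, and declare a link stalled when it holds one of them but transmits a packet of higher priority.
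This is an execution of the policy in which $w_e(T)\le Q+I''_e(T)$.
Therefore
\[
I'_e(T)+w_e(T)\le r|T|+b+Q .
\]
So it is $(r,b+Q)$-admissible, and no link is stalled in more than $(b+Q)/(1-r)$ consecutive rounds.
It is stable by~(ii).
This proves (iii), which contains~(i).
\end{proof}

\section{Properties of comparison policies}

The \emph{type} of a queued packet is the pair $(\omega,i)$, where $\omega$ is the word of labels along its path and $i$ is its position.
With one label, the type records just the length of the path and the position.

\begin{definition}
A \emph{comparison policy} is given by a relation $q\succeq p$ that is a total preorder on the packets of every queue.
Whether $q\succeq p$ holds depends only on the types of $q$ and $p$, and on which of $<$, $=$, $>$ holds between each stamp of $q$ and each stamp of~$p$.
A packet $q$ is eligible when $q\succeq p$ for all $p$ in its queue.
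\end{definition}

Fix a comparison policy and an integer~$d$, and consider only types with $|\omega|\le d$.
We record when an old packet can hold up a new one.
Let $q$ of type $(\omega,j)$ and $p$ of type $(\omega',i')$ be in the same queue, and let $h\le j$.
Suppose that $p$ was injected and reached this queue while $q$ was waiting at position~$h$, that is,
\begin{equation}\label{eq:gap}
t_h(q)<t_1(p), \qquad\text{and}\qquad t_{i'}(p)<t_{h+1}(q)\ \text{ if } h<j .
\end{equation}
These inequalities determine the order of all the stamps.
Let $H(\omega,h,j)$ be the set of types $(\omega',i')$ with $\omega'_{i'}=\omega_j$ for which $q\succeq p$ holds in this situation.

\begin{definition}
A \emph{plan} for a type $a=(\omega,i)$ consists of:
\begin{enumerate}
\item a set $D\subseteq\{i,\dots,|\omega|\}$ of \emph{stops}, with $i\in D$;
\item for each $j\in\{i,\dots,|\omega|\}$, at most one \emph{child} $a_j\in H(\omega,h_j,j)$, where $h_j$ is the largest stop not exceeding~$j$.
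\end{enumerate}
A choice of one plan for each type gives a \emph{plan matrix}~$M$, where $M(a,a')$ is the number of positions $j$ with $a_j=a'$ in the plan for~$a$.
We denote by $\rho_d$ the largest spectral radius of a plan matrix.
\end{definition}

A plan describes a use of a large backlog of type~$a$.
The backlog is gathered at each stop and then moved to the next stop one packet at a time.
While it crosses position~$j$, it holds up new packets of type~$a_j$.
There are finitely many plan matrices, and their rows sum to at most~$d$, so $\rho_d\le d$.

The next lemma is a standard argument from nonlinear Perron--Frobenius theory.

\begin{lemma}\label{lem:weights}
If $\lambda>\rho_d$, then there is a function $v\ge1$ on types such that $\sum_j v(a_j)\le\lambda v(a)$ for every type $a$ and every plan for~$a$.
\end{lemma}

\begin{proof}
For $v\ge0$, let $(Fv)(a)$ be the maximum of $\sum_j v(a_j)$ over the plans for~$a$.
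For $\eta>0$, apply Brouwer's theorem to the map $v\mapsto (Fv+\eta\mathbf 1)/\|Fv+\eta\mathbf 1\|_1$ on the probability simplex.
It gives a positive vector $v_\eta$ with $Fv_\eta+\eta\mathbf 1=\lambda_\eta v_\eta$.
If $\lambda_\eta\le\lambda$ for some~$\eta$, then a multiple of $v_\eta$ is as required.
Otherwise a subsequential limit as $\eta\to0$ gives $Fv=\lambda'v$ with $v\ne0$ and $\lambda'\ge\lambda$.
The maximizing plans then form a matrix with the eigenvalue $\lambda'>\rho_d$, a contradiction.
\end{proof}

\section{Stability under arbitrary stalls}

In this section we assume $r\rho_d<1$.
Fix $\lambda$ with $\rho_d<\lambda<1/r$, take $v$ from Lemma~\ref{lem:weights}, and let $V=\max v$.
We consider an $(r,\beta)$-admissible execution with paths of at most $d$ links.
Constants may depend on the policy, on $m,d,r,\beta$, and on parameters named explicitly, but not on the execution.

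Stopping all injections and stalls after some round preserves admissibility, and the network then empties.
So we may assume that there are finitely many packets and that all are delivered.

We measure waiting by transmissions rather than by rounds.
The $j$th \emph{visit} of a packet $p$ is the interval of rounds $[t_j(p),t_{j+1}(p))$.
Its \emph{cost} is the number of transmissions over the $j$th link of $p$ in this interval.
Two observations are used repeatedly.
\begin{itemize}
\item[(A)] In any round, at most $m\sigma$ packets are in visits of cost at most~$\sigma$.
Indeed, each of them is among the next $\sigma$ packets to cross its current link.
\item[(B)] If $e$ is busy throughout an interval $J$ and transmits $S$ packets in it, then $I_e(J)\le rS+\beta$.
This is~\eqref{eq:adm}.
\end{itemize}

We first show that costly visits are rare.
An induction on sets of links then turns this into a bound on the queues.

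\subsection{Costly visits are rare}

For an interval~$R$, let $n_\sigma(R)$ be the number of packets injected in $R$ that ever make a visit of cost greater than~$\sigma$.
Let $x(R)$ be the number of transmissions in $R$ of packets injected before~$R$.

\begin{lemma}\label{lem:rare}
For all $\varepsilon>0$ and $\sigma_0\ge1$, there are constants $\sigma_1$ and $C$ such that every interval $R$ satisfies
\[
n_{\sigma_1}(R)\le\varepsilon\, n_{\sigma_0}(R)+C\,(x(R)+1).
\]
\end{lemma}

\begin{proof}
Write $n=n_{\sigma_0}(R)$ and $x=x(R)$.
Choose $\eta\in(0,1)$ with $\eta\,\bigl(d+3d^2V/(1-r\lambda)\bigr)\le\varepsilon$.

\smallskip\noindent\textsf{Separating the costs.}
Put $\theta_0=\sigma_0$ and
\[
L_k=\Bigl\lceil\frac{2(3m\theta_k+\beta)}{(1-r)\eta}\Bigr\rceil,\qquad
\theta_{k+1}=\Bigl\lceil\frac{2m(L_k+\beta)}{(1-r)\eta}\Bigr\rceil .
\]
Let $K=\lceil1/\eta\rceil$ and $\sigma_1=\theta_K$.
A packet makes at most $d$ visits.
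So there is $k<K$ such that at most $d\eta n$ packets injected in $R$ make a visit with cost in $(\theta_k,\theta_{k+1}]$.
Write $\sigma=\theta_k$, $L=L_k$ and $\sigma'=\theta_{k+1}$.
A visit is \emph{short} if its cost is at most~$\sigma$, and \emph{long} if its cost exceeds~$\sigma'$.

A packet is \emph{exceptional} if it is injected before~$R$, or if it makes a visit that is neither short nor long.
Any other packet injected in $R$ is \emph{slow} if it makes a long visit, and \emph{quick} otherwise.
During~$R$, exceptional packets are transmitted at most $x+d^2\eta n$ times.
Packets that are not quick are transmitted at most $Y=x+dn$ times.

A slow packet $p$ is \emph{captured} at the link of its first long visit.
Let $a(p)$ be its type there, and let $W=\sum_p v(a(p))$, summed over the slow packets.
We will charge this sum to the transmissions of slow packets.
For a slow packet $q$ with word $\omega$ and a position~$j$, let $h\le j$ be the last position up to $j$ at which $q$ makes a long visit, and put
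\[
g(q,j)=\max\{v(a'): a'\in H(\omega,h,j)\}.
\]
Put $g(q,j)=0$ if there is no such $h$ or the set is empty.
Taking the positions of the long visits of $q$ as stops, Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:g}
\sum_j g(q,j)\le\lambda\, v(a(q)).
\end{equation}

\smallskip\noindent\textsf{Blocks.}
Suppose a link is busy throughout an interval $J\subseteq R$ and transmits $S\ge L$ packets in it.
By (A) and~(B), at most $m\sigma+rS+\beta$ of them are quick.
Hence at least $(1-r)S/2$ of them are not quick.

A \emph{period} of $e$ is a maximal subinterval of $R$ throughout which $e$ is busy.
Cut each period, from the left, into \emph{blocks} with exactly $L$ transmissions over~$e$, followed by a remainder with fewer than $L$ transmissions.
A block is \emph{bad} if, as an interval of rounds, it contains an entire long visit to any link.
Otherwise it is \emph{good}.
Let $B$ and $B'$ be the numbers of all blocks and of bad blocks, over all links.

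Applying the estimate above to each block gives $B\le 2Y/((1-r)L)$.
The bad blocks of one link are disjoint, so applying it to one long visit in each of them gives $B'\le 2mY/((1-r)\sigma')$.
Thus
\begin{equation}\label{eq:blocks}
(3m\sigma+\beta)B\le\eta Y,\qquad (L+\beta)B'\le\eta Y .
\end{equation}

\smallskip\noindent\textsf{Packets injected outside good blocks.}
We count the slow packets that are not injected in a good block of the link $e$ at which they are captured.
By~(B), at most $(L+\beta)B'$ are injected in a bad block of that link.
Let $p$ be injected in no block of~$e$.

If the visit of $p$ to $e$ starts after~$R$, then $p$ is in a short visit in the last round of~$R$.
There are at most $m\sigma$ such packets.
Otherwise the visit starts in a period $\Pi$ of~$e$, and $p$ is injected either before $\Pi$ or in the remainder of~$\Pi$.
At most $m\sigma$ such packets are injected before~$\Pi$, since they are in short visits in the round preceding~$\Pi$.
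At most $L+\beta$ are injected in the remainder.

If $\Pi$ does not contain the last round of~$R$, then it contains the whole visit.
As $\sigma'\ge L$, the period then contains a block, and the visit starts before the remainder, so $p$ is injected before~$\Pi$.
Altogether, the number of packets counted in this step is at most
\begin{equation}\label{eq:outside}
(L+\beta)B'+m\sigma B+C_0,\qquad\text{where } C_0=m\sigma+m(m\sigma+L+\beta).
\end{equation}

\smallskip\noindent\textsf{Packets injected in a good block.}
Let $J$ be a good block of~$e$, and let $0<\alpha\le V$.
Let $P_\alpha$ be the set of slow packets $p$ that are injected in~$J$, are captured at~$e$, and have $v(a(p))\ge\alpha$.
Let $G_\alpha$ be the number of slow packets $q$ that cross $e$ in $J$ and have $g(q,j)\ge\alpha$, where $j$ is the position of $e$ on the path of~$q$.
Let $X_J$ be the number of exceptional packets that cross $e$ in~$J$.
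We claim that
\begin{equation}\label{eq:level}
|P_\alpha|\le rG_\alpha+X_J+2m\sigma+\beta .
\end{equation}

If no member of $P_\alpha$ reaches the queue of $e$ within~$J$, then all are in short visits in the last round of~$J$, and (A) applies.
Otherwise let $p$ be a member that reaches it first, say in round~$s$.
Let $J'$ be the part of $J$ from round $s$ on.
At most $m\sigma$ members are injected before~$s$, since these are in short visits in round $s-1$.
No member crosses $e$ in~$J$, because $J$ is good.
In particular, $p$ waits at $e$ throughout~$J'$.

Among the packets that cross $e$ in~$J'$, let $u$ be injected in $J'$ and $u'$ before~$J'$.
By~(B), the number of members injected in $J'$ is at most
\[
r(u+u')+\beta-u\le ru'+\beta .
\]
Of the $u'$ packets, at most $X_J$ are exceptional, and at most $m\sigma$ are in short visits in round~$s$.
Let $q$ be any other, with word $\omega$ and with $e$ at position~$j$.
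Then $q$ is slow, and in round $s$ it is in a long visit at a position $h\le j$.

This visit ends in~$J$.
As $J$ is good, it began before~$J$, so $t_h(q)<t_1(p)$.
The last stamp of $p$ is $s<t_{h+1}(q)$, so \eqref{eq:gap} holds.
Since $q$ is selected while $p$ waits, $a(p)\in H(\omega,h,j)$.
The visits $h+1,\dots,j$ of $q$ lie inside~$J$, so none of them is long.
Hence $g(q,j)\ge v(a(p))\ge\alpha$.
This shows $u'\le G_\alpha+X_J+m\sigma$, and \eqref{eq:level} follows.

\smallskip\noindent\textsf{Summing up.}
Integrate \eqref{eq:level} over $\alpha\in(0,V]$ and sum over the good blocks.
Add the packets counted in~\eqref{eq:outside}, each with weight at most~$V$.
By \eqref{eq:g} and~\eqref{eq:blocks},
\begin{align*}
W&\le r\lambda W+V\bigl(x+d^2\eta n+(3m\sigma+\beta)B+(L+\beta)B'+C_0\bigr)\\
&\le r\lambda W+V\,(3x+3d^2\eta n+C_0).
\end{align*}
Finally, $n_{\sigma_1}(R)\le W+d\eta n$, because $v\ge1$ and $\sigma_1\ge\sigma'$.
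The lemma follows from the choice of~$\eta$, since $C_0$ takes at most $K$ values.
\end{proof}

\subsection{Bounding the queues}

For $U\subseteq E$, a \emph{$U$-packet} is a packet whose whole path lies in~$U$.
Let $y_U(t)$ be the number of $U$-packets injected before round $t$ and still queued in round~$t$.
Let $x_U(R)$ be the total number of injections and transmissions, in the interval~$R$, of packets that are not $U$-packets.

\begin{lemma}\label{lem:induction}
For each $U\subseteq E$ there are constants $\sigma_U\ge 1$ and $C_U$ such that every interval $R=[s,t)$ satisfies
\begin{equation}\label{eq:claim}
n_{\sigma_U}(R)\le C_U\,\bigl(y_U(s)+y_U(t)+x_U(R)+1\bigr).
\end{equation}
Moreover, $y_E(t)$ is bounded by a constant.
\end{lemma}

\begin{proof}
We use induction on~$|U|$.
For $U=\emptyset$, the term $x_U(R)$ counts all injections in~$R$.
Let $U\ne\emptyset$, and let $\sigma_0$ be the largest $\sigma_{U\setminus\{f\}}$ with $f\in U$.

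\smallskip\noindent\textsf{One phase.}
Partition $R$ into \emph{phases} $\Phi_k=[z_k,z_{k+1})$, starting from $z_0=s$.
The phase $\Phi_k$ is the longest subinterval of $R$ that starts at $z_k$ and throughout which one link of $U$ is busy.
If no link of $U$ is busy in round~$z_k$, the phase is this single round.
Write $y_k=y_U(z_k)$.
We claim that, for a constant $C_1\ge1$,
\begin{equation}\label{eq:phase}
n_{\sigma_0}(\Phi_k)\le C_1\bigl(y_k+y_{k+1}+x_U(\Phi_k)+1\bigr).
\end{equation}
If no link of $U$ is busy, then no $U$-packet is injected and this is clear.
Otherwise let $f\in U$ be busy throughout~$\Phi_k$.
It transmits at most $y_k+x_U(\Phi_k)+I_f(\Phi_k)$ packets in the phase.
So (B) gives $I_f(\Phi_k)\le(y_k+x_U(\Phi_k)+\beta)/(1-r)$.
We also have
\[
x_{U\setminus\{f\}}(\Phi_k)\le x_U(\Phi_k)+(d+1)\bigl(y_k+I_f(\Phi_k)\bigr)
\]
and $y_{U\setminus\{f\}}\le y_U$.
The induction hypothesis for $U\setminus\{f\}$ now gives~\eqref{eq:phase}.

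\smallskip\noindent\textsf{Consecutive phases.}
By the maximality of phases, a visit of a $U$-packet cannot contain both $z_k$ and $z_{k+1}$, unless $z_{k+1}=t$.
So each packet is counted in at most $2d$ of the numbers~$y_k$.

Let $R'=[z_k,z_l)$ with $k<l$, and let $\Sigma=y_k+\dots+y_l$.
Summing \eqref{eq:phase} gives
\begin{equation}\label{eq:sum}
n_{\sigma_0}(R')\le C_1\bigl(2\Sigma+x_U(R')+l-k\bigr).
\end{equation}
Take $\sigma_1$ from Lemma~\ref{lem:rare}, applied with $\varepsilon=1/(8dC_1)$.
Consider a packet counted in~$y_i$, where $k\le i\le l$.
Either it is in a visit of cost at most $\sigma_1$ in round~$z_i$, or it is counted in~$y_k$, or it is counted in $n_{\sigma_1}(R')$.
By~(A),
\[
\Sigma\le m\sigma_1(l-k+1)+2d\bigl(y_k+n_{\sigma_1}(R')\bigr).
\]
Substitute Lemma~\ref{lem:rare}, the bound~\eqref{eq:sum}, and $x(R')\le dy_k+x_U(R')$.
The coefficient of $\Sigma$ on the right becomes~$1/2$.
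Hence, for a constant $C_2\ge1$,
\begin{equation}\label{eq:average}
\Sigma\le C_2\bigl(l-k+y_k+x_U(R')\bigr).
\end{equation}

\smallskip\noindent\textsf{Pieces.}
Let $\Theta=2C_2$.
Cut $R$ into \emph{pieces} at all interior points $z_i$ with $y_i\le\Theta$.
For a piece $R'=[z_k,z_l)$ we have $l-k-1\le\Sigma/\Theta$.
So \eqref{eq:average} and \eqref{eq:sum} give, for a constant~$C_3$,
\begin{equation}\label{eq:piece}
\Sigma\le 2C_2\bigl(1+y_k+x_U(R')\bigr),\qquad
n_{\sigma_0}(R')\le C_3\bigl(1+y_k+x_U(R')\bigr).
\end{equation}
Call the piece \emph{calm} if $y_k\le\Theta$ and $x_U(R')=0$.
In a calm piece,
\begin{equation}\label{eq:calm}
y_U(t')\le Q:=2C_2(1+\Theta)\qquad\text{for all } z_k\le t'\le z_l .
\end{equation}
To see this for $t'>z_k$, replace $R$ by $[s,t')$.
This only truncates the phases and the pieces, and $y_U(t')$ becomes a term of $\Sigma$ in~\eqref{eq:piece}.

Consider a visit of cost $S$ that lies within consecutive calm pieces.
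Only $U$-packets are transmitted during it, so $S\le Q+rS+\beta$ by \eqref{eq:calm} and~(B).
Let $\sigma_U=\max\{\sigma_0,(Q+\beta)/(1-r)\}$.
A packet that is counted in $n_{\sigma_U}(R)$ and is injected in a calm piece is a $U$-packet.
It must still be queued at the start of a later piece that is not calm, or in round~$t$.
By~\eqref{eq:piece},
\[
n_{\sigma_U}(R)\le y_U(t)+(C_3+1)\sum\bigl(1+y_k+x_U(R')\bigr),
\]
where the sum is over the pieces $R'=[z_k,z_l)$ that are not calm.
Each of them, except possibly the first piece of~$R$, has $y_k\le\Theta$ and hence $x_U(R')\ge1$.
So the sum is at most $1+y_U(s)+(\Theta+2)x_U(R)$, which proves~\eqref{eq:claim}.

For the last assertion, take $U=E$ and $s=1$.
Then $y_E(1)=0$ and $x_E(R)=0$.
All pieces are calm, and \eqref{eq:calm} gives $y_E(t)\le Q$.
\end{proof}

\begin{theorem}\label{thm:stable}
Let a comparison policy and a rate $r<1$ satisfy $r\rho_d<1$.
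Then every execution in $\DF$ with rate $r$ and paths of at most $d$ links is stable.
The bound on the number of queued packets depends only on the policy and on $m,d,r,b,\delta$, and not on the duration of stalls.
\end{theorem}

\begin{proof}
At most $y_E(t+1)+m$ packets are queued in round~$t$.
Apply Lemmas~\ref{lem:delay} and~\ref{lem:induction}.
\end{proof}

\section{Instability and the characterization}

We now show that the condition of Theorem~\ref{thm:stable} is sharp.
It is convenient to describe an execution on a finite set $A$ of abstract labeled links, in which any sequence of distinct links may serve as a path.

\begin{lemma}\label{lem:lift}
An unstable $(r,\beta)$-admissible execution of a comparison policy on abstract links yields one on a directed graph.
The new execution has simple paths of the same lengths, and stalls of the same durations.
\end{lemma}

\begin{proof}
Take the node set $\mathbb Z_3^A$.
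For each node $x$ and each $e\in A$, create a link $(x,e)$ from $x$ to $x+\mathbf 1_e$ with the label of~$e$.
A sequence of distinct abstract links and a starting node determine a simple path.
Replace each packet by one copy for each starting node, and stall all copies of a link together.
The link $(x,e)$ receives exactly one copy of each packet that uses~$e$, with the same type and stamps.
It can therefore make the same selections as~$e$, and it satisfies~\eqref{eq:adm}.
\end{proof}

\begin{theorem}\label{thm:unstable}
Let a comparison policy and a rate $r<1$ satisfy $r\rho_d>1$.
Then on some network the policy has an unstable execution in $\DFb$, with rate $r$ and simple paths of at most $d$ links.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:delay} and~\ref{lem:lift}, it suffices to construct an unstable $(r,\beta)$-admissible execution with bounded stalls on abstract links.

\smallskip\noindent\textsf{A tree of types.}
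Fix plans whose matrix has spectral radius~$\rho_d$.
Form the directed multigraph on types with an arc $(a,j)$ from $a$ to each child~$a_j$.
One of its strongly connected components has spectral radius $\rho_d>1$.
So some type $a^\circ$ in this component has two outgoing arcs within it.
For one of these arcs, $(a^\circ,j^\circ)$, the number $j^\circ$ exceeds the position of~$a^\circ$.
Let $a^*$ be the head of this arc.

The component has at least $\rho_d^{\,\ell}$ walks of length~$\ell$.
A fixed fraction of them have the same endpoints, and a prefix and a suffix of bounded length turn these into walks from $a^*$ to~$a^\circ$.
Since $r\rho_d>1$, there is $k\ge1$ such that the number $N$ of walks of length $k$ from $a^*$ to $a^\circ$ satisfies
\begin{equation}\label{eq:gain}
r^{k+1}N\ge4 .
\end{equation}
The prefixes of these walks form a tree, whose vertices we call \emph{flows}.
The type of a flow is the endpoint of its prefix.
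The root has type~$a^*$, and the $N$ leaves have type~$a^\circ$.
A flow obtained by appending an arc $(a,j)$ is its parent's \emph{child at position~$j$}.

\smallskip\noindent\textsf{The links.}
Take two copies of the tree.
Give each flow of type $(\omega,i)$ a path labeled~$\omega$, and call its $i$th link its \emph{home}.
Create the homes of the two roots first, and then proceed from parents to children.
\begin{itemize}
\item The home of a child at position $j$ is the $j$th link of its parent.
\item The link at position $j^\circ$ of every leaf is the home of the root of the other copy.
\item All remaining links are new.
\end{itemize}
The labels agree by the definition of~$H$, and no path repeats a link.
Within one copy, two flows share a link only if one is an ancestor of the other, except that the leaves share the home of the other root.

Each flow that is not a leaf forms a \emph{group}.
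The leaves of one copy together form one more group.
Its only child is the root of the other copy, at position~$j^\circ$.
The stops of a group are those of the plan for its type.

\smallskip\noindent\textsf{The rounds.}
A packet is \emph{live} when injected, and it may later be declared \emph{stray}.
Every $(\tau+1)$st round is a \emph{leak round}, where $\tau$ is chosen below.
A leak round has no injections and no stalls, and every packet transmitted in it becomes stray.
This ensures that stalls are bounded.

All other rounds are \emph{working rounds}, of two kinds.
In the first kind, one packet is injected and all busy links are stalled.
In the second kind, we \emph{open} one link that holds a live packet, and we stall exactly the other links that hold live packets.
To \emph{push} a packet of a group across a link is to open this link repeatedly, until a live packet of the group crosses it in a working round or none is left there.
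Ties are resolved in favor of the live packets of that group.
A push terminates, since each of its working rounds has a transmission and no injection.

\smallskip\noindent\textsf{The schedule.}
Suppose the live packets of a group~$\Gamma$, with word~$\omega$, are at their homes.
We \emph{process} $\Gamma$ in one stage for each stop~$h$, in increasing order.
Let $h'$ be the next stop, or $|\omega|+1$ if there is none.
While $\Gamma$ has a live packet at position~$h$, push one across position~$h$, and then push this packet across positions $h+1,\dots,h'-1$.
Abandon it if it becomes stray.

Each flow $\nu$ has a counter, initially~$0$.
Let $\nu$ be the child of $\Gamma$ at position~$j$.
A working round in which a live packet of $\Gamma$ crosses position $j$ is a \emph{credit round} of~$\nu$, and it adds $r$ to the counter.
If the counter is then at least~$1$, we subtract~$1$, inject a packet of~$\nu$, and push this packet until it reaches its home or becomes stray.
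Then we resume the processing of~$\Gamma$.

Let $X_0=Nk+1$ and $X_n=2^nX_0$.
The execution starts by injecting $X_0$ packets of one root and pushing them to its home.
None becomes stray if $\tau\ge dX_0$.
Epochs $n=0,1,\dots$ follow, alternating between the two copies.
Epoch $n$ starts with exactly $X_n$ live packets, which all belong to the root of its copy and are at its home.
The epoch processes the groups of this copy, parents before children and the leaves last.
We show below that the other root then has at least $X_{n+1}$ live packets, and we declare any surplus stray.

\smallskip\noindent\textsf{Children are held at their homes.}
While $\Gamma$ is processed, any live packet outside $\Gamma$ and its children waits at the home of a flow that is incomparable with $\Gamma$ in the tree.
For the group of leaves there are no such packets.
Such a home lies on no path of $\Gamma$ or of its children.

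Let $\nu$ be the child at position~$j$, and let $h$ be the largest stop not exceeding~$j$.
The home of $\nu$ is opened only in the stage of~$h$, when it holds a live packet $q$ of~$\Gamma$.
Let $p$ be a live packet of $\nu$ waiting there.
The packet $q$ was at position $h$ at the start of this stage, and $p$ was injected later in the stage.
If $h<j$, then $p$ was brought to its home before $q$ was pushed across position~$h$.
So \eqref{eq:gap} holds, and the definition of a plan gives $q\succeq p$.
Hence no live packet of $\nu$ crosses its home in a working round while $\Gamma$ is processed.

\smallskip\noindent\textsf{Admissibility.}
In a credit round of~$\nu$, its home is open.
The other links of its path hold no live packets: they lie on no path of~$\Gamma$, and they are not homes of waiting flows.
So no link of the path of $\nu$ is stalled in this round.
Different flows have different credit rounds.
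Apart from the first $X_0$ packets, a flow with $c$ credit rounds in an interval injects at most $rc+2$ packets in it.
Summing over the flows that use a link gives~\eqref{eq:adm}, with $\beta$ equal to $X_0$ plus twice the number of flows.

\smallskip\noindent\textsf{Growth.}
In epoch~$n$, the new root receives at most $NX_n$ packets and every other flow at most~$X_n$.
So $O(X_n)$ packets are injected from the start of the execution to the end of epoch~$n$.
Each working round has an injection or a transmission, so there are $O(X_n)$ working rounds in this time.
Hence leak rounds make at most $Z=CX_n/\tau$ packets stray, where $C$ depends only on the tree and on~$d$.

Suppose a flow has $u$ live packets created for it, of which $z$ become stray.
Then each of its children receives at least $r(u-z)-1$ packets.
So each leaf sends at least $r^kX_n-k-Z$ live packets across position~$j^\circ$.
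By~\eqref{eq:gain}, the number of live packets of the new root at the end of the epoch is at least
\[
rN(r^kX_n-k-Z)-1-Z\ \ge\ 4X_n-(Nk+1)-(N+1)Z .
\]
This is at least $2X_n$ if $\tau\ge(N+1)C$.
One value of $\tau$ thus serves for all epochs, and the number of queued packets is unbounded.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
For every comparison policy and every~$\delta$, the following are equivalent:
\begin{enumerate}
\item The policy is universally stable in the $2$-priority model.
\item It is universally stable in $\DFb$.
\item It is universally stable in $\DF$, with no bound on stalls.
\item The inequality $\rho_d\le1$ holds for all~$d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statements 1 and 2 are equivalent by Theorem~\ref{thm:priority}.
If $\rho_d>1$, then Theorem~\ref{thm:unstable} applies to every $r\in(1/\rho_d,1)$, so 2 implies~4.
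Theorem~\ref{thm:stable} with $d=m$ shows that 4 implies~3.
Finally, 3 contains~2.
\end{proof}

\begin{corollary}\label{cor:policies}
The following hold in $\DF$, with no bound on stalls.
\begin{enumerate}
\item SIS, FTG and NFS are universally stable.
\item For paths of at most $d$ links, every policy is stable on every network at rates below~$1/d$.
Each of LIS, FIFO, NTG and FFS is unstable on some network at every rate in $(1/d,1)$.
\item For LIFO and $d\ge2$, the corresponding critical rate is $1/(d-1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For SIS all sets $H$ are empty, so $\rho_d=0$.
For FTG, a child has at most as many links to go as its parent type $(\omega,i)$, and equality is possible only for the child at position~$i$.
So every plan matrix is block triangular, and the rows of its diagonal blocks sum to at most~$1$.
The same holds for NFS, with types ordered by position.

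The comparison policy in which all packets tie has $\rho_d\le d$, and its executions include those of every policy.
Now let $a=(\omega,1)$, where $\omega$ repeats one label $d$ times, and make every position a stop.
For LIS, FIFO, NTG and FFS, the type $a$ can be its own child at every position, so $\rho_d=d$.
For NTG and FFS this uses a tie at position~$1$.

For LIFO there is no child at a stop, so $\rho_d\le d-1$.
With the single stop~$1$, the type $a$ can be its own child at positions $2,\dots,d$.
\end{proof}

The criterion also covers policies under which the rank of a packet rises along its path.
Suppose packets are preferred by position, in the order $2,1,3,4,\dots$.
If equal positions are ordered by SIS, then every child has a position that comes strictly later in this order than the position at which it is held.
Only types at position~$1$ then lie on cycles, and each has at most one child of that kind.
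So $\rho_d\le1$, and the policy is universally stable in~$\DF$.
If equal positions are ordered by FIFO, then a type at position~$1$ can be its own child at positions $1$ and~$2$.
So $\rho_2\ge2$, and the policy is unstable at every rate in $(1/2,1)$.

\section{Policies that read the clock}

A comparison policy uses the order of time stamps but not their values.
We show that Theorem~\ref{thm:main} can fail for a policy that uses the values.
Call the interval $[k!,(k+1)!)$ the $k$th \emph{era}.
The \emph{era policy} prefers packets injected in earlier eras, and it applies SIS within an era.

\begin{theorem}\label{thm:clock}
The era policy is universally stable in the $2$-priority model.
For every $r\in(0,1)$, it is unstable in $\DF$ at rate $r$ on some network.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:priority}, for the first claim it suffices to consider an execution in~$\DFb$.
We adapt the analysis of SIS from~\cite{AAF}.
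Let $p$ be injected when $Z$ packets of earlier eras are queued, and put $\Delta_j=t_j(p)-t_1(p)$.
In each round of the $j$th visit of~$p$, its link is stalled, or transmits one of these $Z$ packets, or transmits a packet injected no earlier than~$p$.
By~\eqref{eq:bounded},
\[
\Delta_{j+1}-\Delta_j\le Z+r'\Delta_{j+1}+\beta+1 .
\]
So $p$ is delivered within $C(Z+1)$ rounds, where $C$ does not depend on~$p$.

Only $O(k!)$ packets are injected before era~$k$.
Hence each packet of an era up to $k$ is delivered within $C'k!$ rounds, where $C'$ does not depend on~$k$.
The eras before $k$ are thus cleared by round $(C'+1)k!$.
Packets of era $k$ injected after this round have $Z=0$, and the others are delivered by round $(2C'+1)k!$.
For large~$k$, the only packets left at the start of era $k+1$ are therefore those injected in the preceding $C$ rounds.
So $Z$ is bounded over all packets.
Delays are then bounded, and so are the queues.

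For the second claim, take an unstable execution of LIS at rate~$r$, which exists by Corollary~\ref{cor:policies} with $d>1/r$.
Perform its $k$th round in round~$k!$.
In all other rounds, inject nothing and stall every busy link.
This preserves~\eqref{eq:adm}.
Two packets now belong to the same era only if they are injected in the same round.
So the era policy ranks all packets as LIS does, and the execution remains unstable.
\end{proof}

\section{Conclusion}

We determined how comparison policies behave in adversarial routing with feedback.
For paths of at most $d$ links, their critical rate over all networks is $\min\{1,1/\rho_d\}$, and it is the same for bounded and for arbitrary stalls.
For these policies, universal stability with two priorities is therefore necessary and sufficient for universal stability in~$\DF$.
For general policies, the equivalence holds for bounded stalls and fails for unbounded ones.

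We have not settled the boundary case $r\rho_d=1$, which does not affect universal stability.
The queue bound given by our induction grows very quickly with the number of links, and we have not tried to optimize it.
It also remains open whether bounded and unbounded stalls give the same critical rate on each individual network.

\end{document}
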